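\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{The reduction principle for spatiotemporal Gaussian random fields without decay of correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The reduction principle states that an integral functional of a long-memory Gaussian field fluctuates like its first non-zero Hermite component. It is usually proved for covariances that vanish at infinity. We remove this assumption and find the exact condition. Consider a mean-square continuous field, stationary in time and observed on a compact spatial set during $[0,T]$. Suppose that the Hermite rank $m$ is even or that the covariance is non-negative. Then the principle holds for all square-integrable functions of rank $m$ if and only if the field is ergodic in time and the $m$th power of its covariance is not integrable. Under the same sign assumption, we give the exact criterion for nested convex windows growing in several directions. It involves the subspaces along which the field is not ergodic. The proofs rest on a relative form of Wiener's lemma, which we derive from the Balog--Szemer\'edi--Gowers theorem. Sojourn functionals, Gneiting covariances and product--sum covariances are treated as applications.
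\end{abstract}

\section{Introduction}

The volume of an excursion set is one of the basic geometric statistics of a random surface, with uses in cosmology, imaging and the environmental sciences (see Adler and Taylor \cite{AT}). When the surface evolves, integrating this volume in time gives a sojourn functional. For Gaussian fields with long memory, such functionals are studied through the reduction principle of Taqqu \cite{Taqqu75,Taqqu79} and Dobrushin and Major \cite{DM}, which replaces the integrand by the leading term of its Hermite expansion. See Ivanov and Leonenko \cite{IL} for random fields, and Marinucci, Rossi and Vidotto \cite{MRV} for time-dependent fields on the sphere.

Leonenko and Ruiz-Medina \cite[Theorem 1]{LRM} proved a reduction theorem that does not require regular variation. Their field is homogeneous and isotropic in space, stationary in time, and observed on $\K\times[0,T]$, where $\K$ is a fixed convex body. They assume that the covariance is non-negative, that it tends to zero in time uniformly on $\K$, and that the variance $\sigma_m^2(T)$ of the leading Hermite component grows faster than $T^{1+\delta}$ for some $\delta>0$.

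Related results relax some of these hypotheses. Maini and Nourdin \cite[Proposition 4]{MN} allow covariances of either sign when the rank is even. They ask only that the variance grow faster than the volume, provided that the covariance lies in some $L^M$ with $M<\infty$. Leonenko, Maini, Nourdin and Pistolato \cite{LMNP1,LMNP2} treat products of domains growing at different rates, for separable, additively separable and Gneiting covariances. Growing spatial domains and moving levels are considered in \cite{LRM2}. For rank one, Makogin and Spodarev \cite[Corollaries 2.4 and 2.6]{MS} take as a hypothesis that the second chaos is negligible, and verify it under decay and growth conditions. All the explicit sufficient conditions known to us use decay of the covariance or a special form of it.

We show that decay is not needed. In the setting of \cite{LRM}, Theorem \ref{fixed} below says that the reduction principle holds for all functions of rank $m$ if and only if
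\[
\sigma_m^2(T)/T\longrightarrow\infty\qquad\text{and}\qquad \sigma_m^2(T)/T^2\longrightarrow0 .
\]
The first condition is long memory, and the second is ergodicity in time. The theorem needs neither homogeneity nor isotropy in space, and for even $m$ the covariance may change sign. It applies, for example, to ergodic fields whose correlation returns arbitrarily close to $1$ at arbitrarily large lags.

Theorem \ref{fixed} is a case of our main result, Theorem \ref{main}. That theorem allows nested windows, comparable to convex bodies, which grow in several directions at arbitrary rates. Its criterion has one condition for each linear subspace along which the field is not ergodic. For covariances of arbitrary sign, it gives a reduction to the chaoses up to the first non-zero even Hermite coefficient. Proposition \ref{odd} shows that, without such a coefficient, no finite reduction need exist.

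When the covariance tends to zero, the sufficiency part of Theorem \ref{fixed} is elementary: one splits the variance integral at a large fixed lag. The difficulty lies in the other case. By Wiener's lemma, ergodicity means that the lags in $[0,T]$ with correlation above $\varepsilon$ have measure $o(T)$. We need this measure to be $o(\sigma_m^2(T)/T)$, and the latter quantity may grow arbitrarily slowly. The required statement is Theorem \ref{wiener}. In particular, it gives
\begin{equation}\label{flat}
\int_{-T}^T|\widehat\mu|^4=o\Big(\int_{-T}^T|\widehat\mu|^2\Big)
\end{equation}
for every non-atomic probability measure $\mu$ on $\R$ with $\widehat\mu\notin L^2$.

Estimates like (\ref{flat}) are known as $L^2$-flattening. Deriving them from the Balog--Szemer\'edi--Gowers theorem is a standard method; see Bourgain and Gamburd \cite{BG}, Shmerkin \cite{Sh}, and Rossi and Shmerkin \cite{RS}. Those works obtain a power gain under quantitative non-concentration hypotheses. Here there is no such hypothesis, and we obtain no rate. The new step is to show that the approximate groups found at different scales can be compared with one another, with uniform constants. They then have a limit, to which a version of Cartan's closed subgroup theorem applies (see Machado \cite{Ma}).

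The paper is organized as follows. Section \ref{sec2} contains the harmonic analysis. The reduction theorems are proved in Section \ref{sec3} and applied to sojourn functionals in Section \ref{sec4}. Section \ref{sec5} gives separable and non-separable examples, and Section \ref{sec6} discusses the scope of the results.

\section{Sumsets and Wiener's lemma}\label{sec2}

We write $|X|$ for Lebesgue measure in $\R^n$, $U_R$ for the closed ball of radius $R$ about the origin, and $jX$ for the $j$-fold sumset $X+\dots+X$. For a linear subspace $L$, let $\pi_L$ be the orthogonal projection onto $L$, and let $|\cdot|_L$ be Lebesgue measure on $L$. For $L=\{0\}$ this is the unit mass. The notation $a\lesssim b$ means that $a$ is at most a constant times $b$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

A \emph{symmetric body} is a compact convex set $B=-B$ with non-empty interior. Its polar is $B^\circ=\{\xi:\langle\xi,t\rangle\le1\text{ for all }t\in B\}$. The set $2B$ is covered by $5^n$ translates of $B$. Since $\pi_LB^\circ$ is the polar of $B\cap L$ within $L$, John's ellipsoid theorem gives
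\begin{equation}\label{john}
|B|\,|B^\circ|\asymp1,\qquad |B\cap L|_L\,|\pi_LB^\circ|_L\asymp1,
\end{equation}
with constants depending only on $n$.

Let $\nu$ be a finite measure and $r(t)=\widehat\nu(t)=\int e^{i\langle t,\xi\rangle}\nu(d\xi)$. By dominated convergence,
\begin{equation}\label{mean}
\nu(y+L^\perp)=\lim_{R\to\infty}\frac1{|L\cap U_R|_L}\int_{L\cap U_R}e^{-i\langle y,t\rangle}r(t)\,dt .
\end{equation}

For a symmetric body $B$, let $\chi_B$ be the convolution square of the uniform density on $\frac12B$. It is a continuous probability density, supported by $B$ and bounded by $2^n/|B|$. Its Fourier transform is integrable, non-negative, and at least $\cos^2(1/2)>3/4$ on $B^\circ$.

The first lemma is a form of Wiener's argument for non-negative Fourier transforms (see Shapiro \cite{Shap}).

\begin{lemma}\label{basic}
Let $\nu$ be a finite measure with $r=\widehat\nu\ge0$. Let $B$ be a symmetric body, $W=\int_Br$ and $f=\nu*\chi_{B^\circ}$. The following hold with constants depending only on $n$.
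\begin{enumerate}
\item[(i)] $\|f\|_\infty\lesssim W$, and $\nu(P)\lesssim W\,|P+B^\circ|$ for every compact set $P$.
\item[(ii)] If $D$ is a Borel set with $D-D\subset B$, then
\[
\frac{|D|^2}{|B|}\,W\lesssim\int_D\int_Dr(t-s)\,dt\,ds\le|D|\,W .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For every $y$,
\[
\tfrac34\,\nu(y+B^\circ)\le\int\widehat{\chi_B}(\xi-y)\,\nu(d\xi)=\int\chi_B(t)e^{-i\langle y,t\rangle}r(t)\,dt\le\frac{2^nW}{|B|}.
\]
Hence $f(y)\le2^n\nu(y+B^\circ)/|B^\circ|\lesssim W$ by (\ref{john}). Since $\nu(P)\le\int_{P+B^\circ}f$, part (i) follows.

The upper bound in (ii) is clear. For the lower bound, Fourier inversion gives
\[
\tfrac34W\le\int r\,\widehat{\chi_{B^\circ}}=(2\pi)^n\int\chi_{B^\circ}\,d\nu\lesssim|B|\,\nu(B^\circ).
\]
The double integral equals $\int|\widehat{1_D}|^2d\nu$, and $|\widehat{1_D}|\ge|D|\cos1$ on $B^\circ$.
\end{proof}

We use Ruzsa's triangle inequality and covering lemma (see Tao \cite[Lemmas 3.2 and 3.6]{Tao}).

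\begin{lemma}\label{ruzsa}
Let $X,X',Y$ be non-empty bounded sets, each open or compact, with $|Y|>0$. Then $|X+X'|\,|Y|\le|X-Y|\,|Y+X'|$. Moreover, $X$ is covered by at most $|X+Y|/|Y|$ translates of $Y-Y$.
\end{lemma}

\begin{proof}
The convolution $1_{X-Y}*1_{Y+X'}$ is at least $|Y|$ on $X+X'$, which gives the inequality. For the covering, take a maximal family of disjoint sets $x+Y$ with $x\in X$.
\end{proof}

The next statement is the Balog--Szemer\'edi--Gowers theorem in the continuous form given by Tao \cite[Theorem 5.4; see also Theorems 4.6 and 5.2]{Tao}.

\begin{lemma}\label{bsg}
For every $M\ge1$ there is $N\ge1$ with the following property. Let $E\subset\R^n$ be non-empty, bounded and open, with $\|1_E*1_E\|_2^2\ge|E|^3/M$. Then there are a bounded open symmetric set $\Theta$ and a point $x$ such that $2\Theta$ is covered by at most $N$ translates of $\Theta$, $|\Theta|\le N|E|$, and $|E\cap(x+\Theta)|\ge|E|/N$.
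\end{lemma}

The last lemma is a Euclidean case of the closed approximate subgroup theorem of Machado \cite{Ma}. We include the short proof.

\begin{lemma}\label{cartan}
Let $\Lambda\subset\R^n$ be non-empty, compact and symmetric. Suppose that $2\Lambda$ is covered by finitely many translates of $\Lambda$. Then there are a linear subspace $V$ and $\eta>0$ such that $2\Lambda\cap U_\eta=V\cap U_\eta$.
\end{lemma}

\begin{proof}
Put $X=2\Lambda$. Cover $2X$ by finitely many translates $a+\Lambda$. Choose $\delta>0$ so that $U_\delta$ meets only those translates that contain $0$. For these, $a\in\Lambda$ and so $a+\Lambda\subset X$. Thus
\[
2X\cap U_\delta\subset X .
\]
In particular, $X$ contains every integer multiple of $x\in X$ that lies in $U_\delta$.

Let $V=\{v:\R v\cap U_\delta\subset X\}$. If $v,w\in V$, then $s(v+w)\in X$ for small $|s|$, and taking multiples gives $v+w\in V$. So $V$ is a subspace, and $V\cap U_\delta\subset X$.

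Suppose that $x_i\in X\setminus\{0\}$, $x_i\to0$ and $x_i/\|x_i\|\to v$. For $0\le s\le\delta$, the points $\lfloor s/\|x_i\|\rfloor x_i\in X$ converge to $sv$. As $X$ is closed and symmetric, $v\in V$.

Finally, suppose that $x_i\in X\setminus V$ and $x_i\to0$. For large $i$, the non-zero vectors $x_i-\pi_Vx_i$ lie in $2X\cap U_\delta\subset X$. By the previous paragraph, any limit of their directions lies in $V\cap V^\perp$, which is impossible. Hence $X\cap U_\eta\subset V$ for some $\eta\in(0,\delta]$.
\end{proof}

We can now prove the relative form of Wiener's lemma.

\begin{theorem}\label{wiener}
Let $\nu$ be a non-zero finite measure on $\R^n$ with $r=\widehat\nu\ge0$, and let $B_1\subset B_2\subset\cdots$ be symmetric bodies. Suppose that, for some $c>0$,
\[
\int_{B_k}r^2\ge c\int_{B_k}r\qquad\text{for all }k .
\]
Then there are a linear subspace $L$ and a point $y$ such that
\[
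\nu(y+L^\perp)>0\qquad\text{and}\qquad\liminf_{k\to\infty}\frac1{|B_k\cap L|_L}\int_{B_k}r<\infty .
\]
\end{theorem}

\begin{proof}
We may assume that $\nu$ is a probability measure. Put
\[
W_k=\int_{B_k}r,\qquad Q_k=B_k^\circ,\qquad f_k=\nu*\chi_{Q_k}.
\]
The bodies $Q_k$ decrease, so they lie in a fixed ball $U_{R_0}$. Each $f_k$ is a continuous probability density, and $f_k\lesssim W_k$ by Lemma \ref{basic}. No constant in this proof depends on the indices $k$ and $l$.

\medskip\noindent\emph{Step 1: a set of large additive energy.}
By Plancherel's theorem and H\"older's inequality,
\[
\|f_k*f_k\|_2^2\gtrsim\int_{B_k}r^4\ge W_k^{-2}\Big(\int_{B_k}r^2\Big)^3\ge c^3W_k .
\]
Consider the open set $E_k=\{\xi:\|\xi\|<R,\ f_k(\xi)>\delta W_k\}$, and let $g_k=f_k1_{E_k}$. Then
\[
\|f_k-g_k\|_2^2\le\delta W_k+\|f_k\|_\infty\,\nu\{\|\xi\|\ge R-R_0\}.
\]
By Young's inequality, $\|f_k*f_k-g_k*g_k\|_2\le2\|f_k-g_k\|_2$. We can therefore fix a small $\delta$ and a large $R$, independent of $k$, such that $\|g_k*g_k\|_2^2\gtrsim W_k$. Since $g_k\lesssim W_k1_{E_k}$ and $|E_k|\le1/(\delta W_k)$, we obtain
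\[
W_k^{-3}\lesssim\|1_{E_k}*1_{E_k}\|_2^2\le|E_k|^3\lesssim W_k^{-3}.
\]
Thus $|E_k|\asymp1/W_k$, and Lemma \ref{bsg} applies to $E_k$ with $M$ independent of $k$.

For $\xi\in E_k$ we have $\nu(\xi+Q_k)\ge2^{-n}\delta W_k|Q_k|$. Hence $\nu(\zeta+2Q_k)\gtrsim W_k|Q_k|$ for every $\zeta\in E_k+Q_k$. Since $\int\nu(\zeta+2Q_k)\,d\zeta=2^n|Q_k|$, it follows that
\begin{equation}\label{thick}
|E_k+Q_k|\lesssim1/W_k .
\end{equation}

\medskip\noindent\emph{Step 2: an approximate group at each scale.}
Fix $k$, and take $\Theta$ and $x$ from Lemma \ref{bsg}. Put
\[
E'=E_k\cap(x+\Theta),\qquad\Theta'=2\Theta\cap\operatorname{int}U_{2R}.
\]
Then $|E'|\gtrsim1/W_k$ and $|\Theta'|\lesssim1/W_k$. The set $\Theta'$ is open, symmetric and contains $0$.

Any set of the form $(a+\Theta)\cap(b+\operatorname{int}U_R)$ has its difference set in $\Theta'$, and so lies in a translate of $\Theta'$. Boundedly many such sets cover $2\Theta'\subset4\Theta\cap U_{4R}$. Hence boundedly many translates of $\Theta'$ cover $2\Theta'$. For the same reason, $E'\subset z_k+\Theta'$, where $z_k$ is any point of $E'$. Lemma \ref{ruzsa} and (\ref{thick}) now give
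\[
|\Theta'+Q_k|\le\frac{|\Theta'-E'|\,|E'+Q_k|}{|E'|}\le\frac{|2\Theta'|\,|E_k+Q_k|}{|E'|}\lesssim\frac1{W_k}.
\]

Define the compact symmetric set $\Lambda_k=\overline{\Theta'}+Q_k$, and put $R_1=2R+R_0$. Recall that $2Q_k$ is covered by $5^n$ translates of $Q_k$, and note that $\Lambda_k\subset\Theta'+2Q_k$. Thus
\begin{equation}\label{ag}
Q_k\subset\Lambda_k\subset U_{R_1},\qquad2\Lambda_k\subset F_k+\Lambda_k,\qquad|\Lambda_k|\lesssim1/W_k,
\end{equation}
where the finite sets $F_k$ have bounded cardinality. After discarding useless translates, $F_k\subset U_{3R_1}$. By iteration, $|j\Lambda_k|\lesssim1/W_k$ for each fixed $j$. Moreover, $z_k\in U_R$, and for a constant $c_1>0$,
\begin{equation}\label{mass}
\nu(z_k+\Lambda_k)\ge\nu(E'+Q_k)\ge\int_{E'}f_k\ge\delta W_k|E'|\ge c_1 .
\end{equation}

\medskip\noindent\emph{Step 3: comparison of different scales.}
Let $S_k=z_k+\Lambda_k$. Suppose that $J$ of these sets have pairwise intersections of $\nu$-measure less than $c_1^2/2$. The Cauchy--Schwarz inequality, applied to the sum of their indicators, gives $J^2c_1^2\le J+J^2c_1^2/2$. So $J\le2/c_1^2$. By Ramsey's theorem, we may pass to a subsequence such that
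\[
\nu(S_k\cap S_l)\ge c_1^2/2\qquad\text{for all }k<l .
\]

For $k<l$ put $Y=(S_k\cap S_l)+Q_l$. By Lemma \ref{basic}(i), $|Y|\gtrsim1/W_l$. Since $Q_l\subset\Lambda_l$ and $Q_l\subset Q_k\subset\Lambda_k$, we have
\[
Y\subset z_l+2\Lambda_l\qquad\text{and}\qquad Y\subset z_k+2\Lambda_k .
\]
The first inclusion gives $|\Lambda_l+Y|\le|3\Lambda_l|\lesssim|Y|$. By Lemma \ref{ruzsa} and the second inclusion, $\Lambda_l$ is covered by boundedly many translates of $Y-Y\subset4\Lambda_k$. Therefore
\begin{equation}\label{key}
|\Lambda_l+2Q_k|\lesssim|6\Lambda_k|\lesssim1/W_k\qquad\text{for all }k<l .
\end{equation}

\medskip\noindent\emph{Step 4: passage to the limit.}
Along a further subsequence, $z_l\to z$, and $\Lambda_l\to\Lambda$ and $F_l\to F$ in the Hausdorff metric. The set $F$ is finite, $\Lambda$ is compact and symmetric, and $2\Lambda\subset F+\Lambda$.

Every neighbourhood of $z+\Lambda$ contains $S_l$ for large $l$, so (\ref{mass}) gives $\nu(z+\Lambda)\ge c_1$. For fixed $k$ we have $\Lambda\subset\Lambda_l+Q_k$ when $l$ is large. Hence (\ref{key}) gives
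\begin{equation}\label{lim}
|2\Lambda+Q_k|\le(\#F)\,|\Lambda+Q_k|\lesssim1/W_k
\end{equation}
for every $k$ in the subsequence.

Take $V$ and $\eta$ from Lemma \ref{cartan}, and put $L=V^\perp$. Two points of $\Lambda$ at distance at most $\eta$ differ by an element of $V$. So finitely many translates of $V$ cover $z+\Lambda$, and one of them has positive $\nu$-measure. Finally, by Fubini's theorem and (\ref{john}),
\[
|2\Lambda+Q_k|\ge|(V\cap U_\eta)+Q_k|\ge|V\cap U_\eta|_V\,|\pi_LQ_k|_L\gtrsim\frac1{|B_k\cap L|_L}.
\]
Together with (\ref{lim}), this gives $W_k\lesssim|B_k\cap L|_L$ along the subsequence.
\end{proof}

For $n=1$ and $B_k=[-T_k,T_k]$ with $T_k\uparrow\infty$, the conclusion says that $\nu$ has an atom (if $L=\R$) or that $r$ is integrable (if $L=\{0\}$). Taking $r=|\widehat\mu|^2$ proves (\ref{flat}).

\section{Reduction theorems for spatiotemporal random fields}\label{sec3}

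We separate the coordinates in which the observation window stays fixed from those in which it may grow.

\medskip\noindent\textbf{Condition 1.} The space $\K$ is a compact metric space with a Borel probability measure $dx$ of full support. The field $\{Z(x,t):x\in\K,\ t\in\R^n\}$ is measurable, mean-square continuous, centred and Gaussian, with unit variance. It is stationary in $t$:
\[
\E[Z(x,t+s)Z(y,s)]=C(x,y,t).
\]

\noindent\textbf{Condition 2.} For $T\ge1$, the window $D_T\subset\R^n$ is a Borel set. There are symmetric bodies $B_T$ and a constant $\kappa>0$ such that $D_T-D_T\subset B_T$ and $|D_T|\ge\kappa|B_T|$. For every $S$, we have $B_S\subset B_T$ for all sufficiently large $T$.

\medskip
The setting of \cite{LRM} corresponds to $n=1$, $D_T=[0,T]$ and $B_T=[-T,T]$, with normalized Lebesgue measure on a convex body $\K$. If $\K$ is a point, we obtain a stationary field on $\R^n$, and some of the $n$ coordinates may be spatial. Condition 2 holds for every increasing family of convex bodies, with $B_T=D_T-D_T$. It also holds for products of dilated compact sets of positive volume, when each dilation factor is constant or tends to infinity.

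Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $H_q$ be the Hermite polynomials. For $\G\in L^2(\R,\phi(z)dz)$ put $\G_q=\int\G H_q\phi$, so that $\|\G\|^2=\sum_q\G_q^2/q!$. The Hermite rank of a non-constant $\G$ is the least $m\ge1$ with $\G_m\ne0$. We study
\[
A_T=\int_{D_T}\int_\K\G(Z(x,t))\,dx\,dt=\E A_T+\sum_{q\ge1}\frac{\G_q}{q!}\,\eta_q,
\]
where
\[
\eta_q=\int_{D_T}\int_\K H_q(Z(x,t))\,dx\,dt .
\]
The variables $\eta_q$ are orthogonal, with variances
\[
\sigma_q^2(T)=q!\int_{D_T}\int_{D_T}r_q(t-s)\,dt\,ds,\qquad r_q(t)=\int_\K\int_\K C(x,y,t)^q\,dx\,dy .
\]
The function $r_q$ is continuous and positive definite, since it is the covariance of $\int_\K H_q(Z(x,t))\,dx/\sqrt{q!}$. Let $\nu_q$ be its spectral measure. We also put
\[
\bar r_q(t)=\int_\K\int_\K|C(x,y,t)|^q\,dx\,dy,\qquad w_q(T)=\int_{B_T}\bar r_q,
\]
and
\[
\Gamma_\varepsilon=\Big\{t:\max_{x,y}|C(x,y,t)|\ge\varepsilon\Big\}.
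\]
Both $\bar r_q$ and $w_q$ are non-increasing in $q$, and $\sigma_q^2(T)\le q!\,|B_T|\,w_q(T)$. In this section, implied constants do not depend on $T$.

\begin{definition}
An index $q\ge1$ is \emph{coherent} if $\sigma_q^2(T)\gtrsim|B_T|\,w_q(T)$ for large $T$. A linear subspace $L\subset\R^n$ is \emph{persistent} if $\nu_2(L^\perp)>0$.
\end{definition}

By Lemma \ref{basic}(ii), \emph{every even index is coherent, and every index is coherent when $C\ge0$}. By (\ref{mean}), $L$ is persistent when the mean of $r_2$ along $L$ is positive. This is the usual spectral criterion for a Gaussian field to be non-ergodic under translations by $L$. The subspace $\{0\}$ is always persistent. If $\K$ is a point, then $L$ is persistent exactly when the spectral measure of $Z$ charges a translate of $L^\perp$.

\begin{lemma}\label{lower}
Assume Conditions 1 and 2, and let $q\ge1$.
\begin{enumerate}
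\item[(i)] For every $\varepsilon>0$ there is $\theta>0$ such that $\bar r_q\ge\theta$ on $\Gamma_\varepsilon$.
\item[(ii)] If $L$ is persistent, then $w_q(T)\gtrsim|B_T\cap L|_L$ for large $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By stationarity,
\[
|C(x,y,t)-C(x',y',t)|\le\|Z(x,0)-Z(x',0)\|_2+\|Z(y,0)-Z(y',0)\|_2 .
\]
So for $t\in\Gamma_\varepsilon$ we have $|C(\cdot,\cdot,t)|\ge\varepsilon/2$ on a product of two balls, whose radius does not depend on $t$. By compactness and full support, balls of a given radius have measure bounded away from zero.

(ii) By Jensen's inequality, $\bar r_q\ge r_{2q}\ge r_2^q$. The function $r_2^q$ is the Fourier transform of $\nu=\nu_2^{*q}$, and $\nu(L^\perp)\ge\nu_2(L^\perp)^q>0$. Choose $R$ such that $P=L^\perp\cap U_R$ has positive $\nu$-measure. For large $T$, the bodies $B_T^\circ$ lie in a fixed ball $U_{R_0}$, and so
\[
P+B_T^\circ\subset(L^\perp\cap U_{R+R_0})+\pi_LB_T^\circ .
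\]
By (\ref{john}), $|P+B_T^\circ|\lesssim1/|B_T\cap L|_L$. Now apply Lemma \ref{basic}(i).
\end{proof}

\subsection{Reduction theorem}

We say that two families of random variables \emph{have the same limiting distributions} if, along every sequence $T_k\to\infty$ on which one of them converges in law, the other converges to the same limit. Write
\[
A_T^{(j)}=\sum_{q=1}^j\frac{\G_q}{q!}\,\eta_q .
\]

\begin{theorem}\label{main}
Assume Conditions 1 and 2. Let $\G\in L^2(\R,\phi(z)dz)$, let $j$ be a coherent index with $\G_j\ne0$, and put $s_T^2=\Var A_T^{(j)}$. Consider the following statements, as $T\to\infty$.
\begin{enumerate}
\item[(a)] For every persistent subspace $L$,
\[
\frac{s_T^2}{|B_T|\,|B_T\cap L|_L}\longrightarrow\infty .
\]
\item[(b)] $\E\big[A_T-\E A_T-A_T^{(j)}\big]^2=o(s_T^2)$.
\item[(c)] $(A_T-\E A_T)/s_T$ and $A_T^{(j)}/s_T$ have the same limiting distributions.
\end{enumerate}
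Then (a) implies (b), and (b) is equivalent to (c). If $\G_q\ne0$ for some coherent $q>j$, the three statements are equivalent.
\end{theorem}

When $j$ is the Hermite rank $m$, the two variables in (c) are
\begin{equation}\label{YT}
Y_T=\frac{A_T-\E A_T}{|\G_m|\,\sigma_m(T)/m!},\qquad Y_{m,T}=\frac{\operatorname{sgn}(\G_m)\,\eta_m}{\sigma_m(T)}.
\end{equation}
In that case (a) says that $w_m(T)/|B_T\cap L|_L\to\infty$ for every persistent $L$. This condition does not depend on $\G$.

\begin{proof}
Since $j$ is coherent, for large $T$ we have
\begin{equation}\label{sT}
s_T^2\gtrsim|B_T|\,w_j(T).
\end{equation}
By orthogonality, for every $J\ge1$,
\begin{equation}\label{tail}
\E\big[A_T-\E A_T-A_T^{(J)}\big]^2\le|B_T|\,w_{J+1}(T)\sum_{q>J}\frac{\G_q^2}{q!}.
\end{equation}

\medskip\noindent\emph{(a) implies (b).} For every $\varepsilon>0$,
\[
w_{j+1}(T)\le\varepsilon\,w_j(T)+|\Gamma_\varepsilon\cap B_T| .
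\]
By (\ref{sT}) and (\ref{tail}), it is enough to prove that $|B_T|\,|\Gamma_\varepsilon\cap B_T|=o(s_T^2)$ for each fixed $\varepsilon$. Suppose that this fails. Then
\begin{equation}\label{contra}
|\Gamma_\varepsilon\cap B_T|\gtrsim s_T^2/|B_T|
\end{equation}
along a sequence $T=T_k\to\infty$. By Condition 2, we may assume that the bodies $B_{T_k}$ increase.

Let $r=r_{2j}=\bar r_{2j}$. By Lemma \ref{lower}(i), $r\ge\theta>0$ on $\Gamma_\varepsilon$. Along the sequence, (\ref{contra}) and (\ref{sT}) give
\[
\int_{B_T}r^2\ge\theta^2|\Gamma_\varepsilon\cap B_T|\gtrsim w_j(T)\ge\int_{B_T}r .
\]
Theorem \ref{wiener} provides $L$ and $y$ such that $\nu_{2j}(y+L^\perp)>0$ and, along a subsequence, $\int_{B_T}r\lesssim|B_T\cap L|_L$. Since $0\le r\le r_2$, formula (\ref{mean}) gives $\nu_2(L^\perp)\ge\nu_{2j}(y+L^\perp)$. So $L$ is persistent. But along the subsequence,
\[
\frac{s_T^2}{|B_T|}\lesssim|\Gamma_\varepsilon\cap B_T|\le\frac1\theta\int_{B_T}r\lesssim|B_T\cap L|_L,
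\]
which contradicts (a).

\medskip\noindent\emph{(b) is equivalent to (c).} Clearly (b) implies (c). For the converse, put $X_T=(A_T-\E A_T)/s_T$ and $X_T'=A_T^{(j)}/s_T$. By (\ref{sT}) and (\ref{tail}), $X_T$ is bounded in $L^2$, and $A_T^{(J)}/s_T\to X_T$ in $L^2$ as $J\to\infty$, uniformly for large $T$. For fixed $J$, the variables $A_T^{(J)}/s_T$ are bounded in $L^4$ by hypercontractivity (Janson \cite[Theorem 5.10]{Ja}). Hence $X_T^2$ and $(X_T')^2$ are uniformly integrable.

Every sequence $T_k\to\infty$ has a subsequence along which $X_T'$ converges in law. By (c), $X_T$ has the same limit, so $\E X_T^2-\E(X_T')^2\to0$ along this subsequence. By orthogonality, this difference equals $\E(X_T-X_T')^2$, and (b) follows.

\medskip\noindent\emph{(b) implies (a).} Let $q>j$ be coherent with $\G_q\ne0$. Then (b) gives $\sigma_q^2(T)=o(s_T^2)$. If $L$ is persistent, Lemma \ref{lower}(ii) gives
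\[
|B_T|\,|B_T\cap L|_L\lesssim|B_T|\,w_q(T)\lesssim\sigma_q^2(T)=o(s_T^2).\qedhere
\]
\end{proof}

\subsection{A fixed spatial domain}

Let $n=1$, $D_T=[0,T]$ and $B_T=[-T,T]$. We use two properties of the field.
\begin{enumerate}
\item[(E)] For every $x\in\K$, the spectral measure of $Z(x,\cdot)$ has no atoms.
\item[(L$_m$)] $\displaystyle\int_0^\infty\int_\K\int_\K|C(x,y,t)|^m\,dx\,dy\,dt=\infty$.
\end{enumerate}
Property (E) says that each process $Z(x,\cdot)$ is ergodic (Maruyama \cite{Mar}).

\begin{theorem}\label{fixed}
Assume Condition 1 with $n=1$ and $D_T=[0,T]$. Let $m$ be coherent, as is the case if $m$ is even or $C\ge0$. With the notation (\ref{YT}), the following are equivalent.
\begin{enumerate}
\item[(i)] Properties (E) and (L$_m$) hold.
\item[(ii)] $\sigma_m^2(T)/T\to\infty$ and $\sigma_m^2(T)/T^2\to0$.
\item[(iii)] $\E(Y_T-Y_{m,T})^2\to0$ for every $\G$ of Hermite rank $m$.
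\item[(iv)] $Y_T$ and $Y_{m,T}$ have the same limiting distributions for some $\G$ of Hermite rank $m$ with $\G_q\ne0$ at a coherent index $q>m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\sigma_m^2(T)\asymp Tw_m(T)$ and $\bar r_m$ is even, (L$_m$) is equivalent to $\sigma_m^2(T)/T\to\infty$.

Lemma \ref{lower}(i) and the bound $\bar r_q\le\varepsilon+1_{\Gamma_\varepsilon}$ show that $w_q(T)=o(T)$ if and only if every set $\Gamma_\varepsilon$ has density zero. So this property does not depend on $q$. For $q=2$, it says that $\R$ is not persistent. For $q=m$, it says that $\sigma_m^2(T)=o(T^2)$.

It is also equivalent to (E). Indeed, if every $\Gamma_\varepsilon$ has density zero, then $C(x,x,\cdot)^2$ has mean zero, and Wiener's lemma gives (E). Conversely, $C(x,y,\cdot)$ is the Fourier transform of a cross-spectral measure $\mu_{xy}$, and
\[
|\mu_{xy}(\{\lambda\})|^2\le\mu_{xx}(\{\lambda\})\,\mu_{yy}(\{\lambda\}).
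\]
Under (E), Wiener's lemma shows that $C(x,y,\cdot)^2$ has mean zero for all $x,y$. Dominated convergence then gives $w_2(T)=o(T)$. Thus (i) and (ii) are equivalent.

Now apply Theorem \ref{main} with $j=m$. For $L=\{0\}$, condition (a) reads $\sigma_m^2(T)/T\to\infty$. For $L=\R$ it reads $\sigma_m^2(T)/T^2\to\infty$, which is impossible. So (a) holds exactly when (L$_m$) holds and $\R$ is not persistent, that is, when (i) holds. Hence (i) implies (iii), and (iv) implies (i). Finally, (iii) implies (iv) with $\G=H_m+H_{2m}$.
\end{proof}

\begin{remark}\label{nodecay}
The decay assumption of \cite{LRM} implies (E), and its growth assumption implies (L$_m$). So Theorem \ref{fixed} contains \cite[Theorem 1]{LRM}.

Suppose instead that the decay assumption fails, so that some $\Gamma_\varepsilon$ is unbounded. The function $\max_{x,y}|C(x,y,t)|$ is uniformly continuous in $t$, so $\Gamma_{\varepsilon/2}$ has infinite measure. By Lemma \ref{lower}(i), (L$_m$) holds for every $m$. Thus \emph{an ergodic field whose covariance does not tend to zero satisfies the reduction principle at every coherent rank}.
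\end{remark}

\begin{remark}\label{signed}
Let $C$ have arbitrary sign, and suppose that $\G_j\ne0$ for some even $j\ge2$. By (\ref{sT}) and (\ref{tail}), $\Var A_T\asymp s_T^2$. So if (E) holds and $\Var A_T/T\to\infty$, Theorem \ref{main} shows that all chaoses of order greater than $j$ are negligible.
\end{remark}

Remark \ref{signed} leaves out only the functions for which $\G-\G_0$ is odd. Polynomials have a finite expansion anyway. The next result shows that all other such functions are true exceptions. It also shows that coherence cannot be dropped from Theorem \ref{fixed}.

\begin{proposition}\label{odd}
Let $\G\in L^2(\R,\phi(z)dz)$ have Hermite rank $m$. Suppose that $\G$ is not a polynomial and that $\G_q=0$ for all even $q\ge2$. Let $\K$ be a point and $D_T=[0,T]$. There is a process satisfying Condition 1, with $C(t)\to0$ and $\sigma_m^2(T)/T\to\infty$, such that
\[
\liminf_{T\to\infty}\frac{\Var A_T^{(j)}}{\Var A_T}=0\qquad\text{for every }j .
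\]
\end{proposition}

\begin{proof}
Put $v_q(T;h)=T^{-2}\int_0^T\int_0^Th(t-s)^q\,dt\,ds$. Choose odd indices $3\le q_1<q_2<\cdots$ with $\G_{q_k}\ne0$, and let
\[
p_k(t)=\tfrac12\big(\cos t+\cos((q_k-1)t)\big).
\]
A vanishing sum of an odd number of terms from $\{\pm1,\pm(q_k-1)\}$ has at least $q_k$ terms, and there is one with exactly $q_k$ terms. So the mean $b_{k,q}$ of $p_k^q$ is zero for odd $q<q_k$, and positive for $q=q_k$.

Starting from $h_0(t)=\frac12(1+|t|)^{-1/m}$, define the covariance functions
\[
h_k(t)=h_{k-1}(t)+a_k\,p_k(t)\,(1-|t|/T_k)_+,\qquad0<a_k\le2^{-k-1}.
\]
Suppose that $h_{k-1}$ and $a_k$ have been chosen. Since $h_{k-1}$ vanishes at infinity, the Riemann--Lebesgue lemma gives
\[
v_q(T_k;h_k)\longrightarrow\frac{2a_k^q\,b_{k,q}}{q+2}\qquad\text{as }T_k\to\infty .
\]
We can therefore choose $T_k\ge k$ such that, for $h=h_k$,
\begin{equation}\label{sep}
\max_{q<q_k,\ q\text{ odd}}v_q(T_k;h)<\frac{\G_{q_k}^2}{k\,q_k!}\,v_{q_k}(T_k;h).
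\end{equation}
This inequality is stable under small uniform perturbations of $h$. If each later $a_l$ is small enough, it holds for all $k$ with $h=\lim_lh_l$.

The uniform limit $h$ is a continuous covariance that vanishes at infinity, and $\frac12\le h(0)\le1$. Take $C=h/h(0)$. Then $v_q(T;h)\le v_q(T;C)\le2^qv_q(T;h)$. For $q_k>j$, (\ref{sep}) gives
\[
\Var A_{T_k}^{(j)}\le\frac{2^j\|\G\|^2}{k}\,\Var A_{T_k}.
\]
Finally, $h^m-h_0^m$ is positive definite, so $\sigma_m^2(T)\ge T^2v_m(T;h_0)\asymp T\log T$.
\end{proof}

\section{Sojourn functionals}\label{sec4}

Let $n=1$ and $D_T=[0,T]$. The sojourn functionals of $Z$ and $|Z|$ above the level $u$ are
\[
M_T^{(1)}(u)=\int_0^T\!\!\int_\K1_{\{Z(x,t)\ge u\}}\,dx\,dt,\qquad M_T^{(2)}(u)=\int_0^T\!\!\int_\K1_{\{|Z(x,t)|\ge u\}}\,dx\,dt .
\]
The following result gives necessary and sufficient versions of \cite[Theorems 2 and 3]{LRM}. It also treats $M_T^{(1)}$ for covariances that change sign.

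\begin{theorem}\label{sojourn}
Assume Condition 1 with $n=1$.
\begin{enumerate}
\item[(i)] Let $C\ge0$ and $u\in\R$. Then
\[
\frac{M_T^{(1)}(u)-T(1-\Phi(u))}{\phi(u)\,\sigma_1(T)}
\]
converges in law to the standard normal distribution if and only if (E) and (L$_1$) hold.
\item[(ii)] Let $C$ have arbitrary sign and let $u>0$. Then
\[
\frac{M_T^{(2)}(u)-2T(1-\Phi(u))}{u\,\phi(u)\,\sigma_2(T)}\qquad\text{and}\qquad\frac{\eta_2}{\sigma_2(T)}
\]
have the same limiting distributions if and only if (E) and (L$_2$) hold.
\item[(iii)] Let $C$ have arbitrary sign and let $u\ne0$. Then
\[
\E\Big[M_T^{(1)}(u)-T(1-\Phi(u))-\phi(u)\Big(\eta_1+\frac u2\,\eta_2\Big)\Big]^2=o\big(\sigma_1^2(T)+\sigma_2^2(T)\big)
\]
if and only if (E) holds and $(\sigma_1^2(T)+\sigma_2^2(T))/T\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $1_{\{z\ge u\}}$ has coefficients $\G_q=\phi(u)H_{q-1}(u)$ for $q\ge1$. For $1_{\{|z|\ge u\}}$, the even coefficients are twice these, and the odd ones vanish. A bounded non-constant function is not a polynomial, so it has infinitely many non-zero coefficients.

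Part (i) now follows from Theorem \ref{fixed} with $m=1$, because $Y_{1,T}$ is standard normal. Part (ii) is the case $m=2$.

For (iii), note that $\G_2=u\phi(u)\ne0$. The even part of $1_{\{z\ge u\}}$ is bounded and non-constant, so $\G_q\ne0$ for some even $q>2$. Apply Theorem \ref{main} with $j=2$, for which $s_T^2\asymp\sigma_1^2(T)+\sigma_2^2(T)$. As in the proof of Theorem \ref{fixed}, condition (a) holds exactly when (E) holds and $s_T^2/T\to\infty$.
\end{proof}

At the level $u=0$, Proposition \ref{odd} applies to $M_T^{(1)}$. So there is no analogue of (iii) at that level with any finite number of terms.

\section{Examples}\label{sec5}

In this section, saying that reduction holds at rank $m$ means that $\E(Y_T-Y_{m,T})^2\to0$ for every $\G$ of Hermite rank $m$.

\subsection{Separable covariance structures}

Let $n=1$, $D_T=[0,T]$ and $C(x,y,t)=C_{\mathcal S}(x,y)\,C_{\mathcal T}(t)$, where $C_{\mathcal T}=\widehat\mu$ for a probability measure $\mu$. Suppose that $m$ is even or $C\ge0$. By Theorem \ref{fixed}, reduction holds at rank $m$ if and only if $\mu$ has no atoms and $C_{\mathcal T}\notin L^m(\R)$.

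For $m=2$, this means that $\mu$ has no atoms and no square-integrable density. In particular, $M_T^{(2)}(u)$ with $u>0$ reduces to its second chaos for \emph{every} singular continuous $\mu$.

For an explicit case, take $C_{\mathcal S}\ge0$ and
\[
C_{\mathcal T}(t)=\prod_{k\ge2}\cos^2(\pi t/k!).
\]
Here $\mu$ is the convolution square of the law of $\pi\sum_{k\ge2}\pm1/k!$, with independent symmetric signs. The sum of the first $N$ terms is uniform on $2^N$ distinct values, so $\mu$ has no atoms. On the other hand, $C_{\mathcal T}(N!)\to1$. The covariance neither tends to zero nor lies in any $L^M$ with $M<\infty$, so the results of \cite{LRM} and \cite{MN} do not apply. By Remark \ref{nodecay}, reduction holds at every rank.

\subsection{Non-separable covariance functions}

Let $\K\subset\R^d$ be a convex body. Let $\varphi$ be completely monotone and continuous on $[0,\infty)$, with $\varphi(0)=1$. Let $\gamma$ be a continuous variogram on $\R$, so that $e^{-s\gamma}$ is a real characteristic function for every $s>0$. Then
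\begin{equation}\label{gneiting}
C(x,y,t)=\frac1{(1+\gamma(t))^{d/2}}\,\varphi\Big(\frac{\|x-y\|^2}{1+\gamma(t)}\Big)
\end{equation}
is a covariance function. This is the class of Gneiting \cite{Gn}, as extended by Zastavnyi and Porcu \cite{ZP}.

\begin{proposition}
For the covariance (\ref{gneiting}) and $D_T=[0,T]$, reduction holds at rank $m$ if and only if $\gamma$ is unbounded and $\int_0^\infty(1+\gamma(t))^{-md/2}\,dt=\infty$.
\end{proposition}

\begin{proof}
Since $\varphi$ is positive and non-increasing, $C\asymp(1+\gamma)^{-d/2}$ on $\K\times\K\times\R$. So $m$ is coherent, and the integral condition is (L$_m$).

If $\gamma$ is bounded, then $C$ is bounded away from zero and (E) fails. If $\gamma$ is unbounded, its L\'evy--Khintchine representation has a Gaussian part or an infinite L\'evy measure. The laws with characteristic functions $e^{-s\gamma}$ then have no atoms (Sato \cite[Theorem 27.4]{Sa}). The function $C(x,x,\cdot)=(1+\gamma)^{-d/2}$ is a gamma mixture of these characteristic functions, so (E) holds. Apply Theorem \ref{fixed}.
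\end{proof}

For $1+\gamma(t)=(1+a|t|^{2\alpha})^\beta$, with $a>0$ and $\alpha,\beta\in(0,1]$, the exact range is $m\alpha\beta d\le1$. The variogram $\gamma(t)=\sum_{k\ge1}(1-\cos(2\pi t/k!))$ is unbounded, because its mean is infinite, and yet $\gamma(N!)\to0$. It gives a non-mixing field for which reduction holds at every rank.

Our last example shows the role of intermediate subspaces. Let $\K$ be a point and $n=d+1$. Consider the product--sum covariance (see De Cesare, Myers and Posa \cite{DMP})
\[
C(z,\tau)=\tfrac13\big(C_{\mathcal S}(z)+C_{\mathcal T}(\tau)+C_{\mathcal S}(z)C_{\mathcal T}(\tau)\big),\qquad(z,\tau)\in\R^d\times\R .
\]
Here $C_{\mathcal S}\ge0$ is a continuous correlation function in $L^m(\R^d)$, and $C_{\mathcal T}(\tau)=(1+|\tau|)^{-\alpha}$ with $0<m\alpha<1$. Take $D_T=[0,\lambda_T]^d\times[0,T]$ with $\lambda_T\to\infty$. Then
\[
w_m(T)\asymp T+\lambda_T^d\,T^{1-m\alpha}.
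\]
By (\ref{mean}), the persistent subspaces are the time axis and the subspaces of $\R^d\times\{0\}$. For the latter, $|B_T\cap L|_L\lesssim\lambda_T^d$, so condition (a) of Theorem \ref{main} always holds. For the time axis, $|B_T\cap L|_L\asymp T$. Hence reduction holds at rank $m$ if and only if $\lambda_T^d/T^{m\alpha}\to\infty$. It can therefore fail even though $C\notin L^m$ and the field is ergodic under space-time translations.

\section{Discussion}\label{sec6}

For even ranks and for non-negative covariances, Theorems \ref{main} and \ref{fixed} determine exactly when the reduction principle holds on the windows of Condition 2. On a fixed spatial domain, it fails only through short memory or through non-ergodicity. The first is the regime of Breuer and Major \cite{BM}. On windows growing in several directions, the same two obstructions can combine: the field is not ergodic along a subspace $L$, and the mass $w_m(T)$ is no larger in order than what $L$ itself contributes.

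Some questions are not addressed here. The proof of Theorem \ref{wiener} uses compactness and gives no rate of convergence. It also uses the nesting of the windows, in Step 3, and we make no claim for windows that are not eventually nested. Finally, as in \cite{LRM}, the reduction theorem transfers the limit problem to the leading chaos. For $m\ge2$, whether that chaos converges in law, and to which limit, still depends on finer properties of the spectral measure.

\end{document}
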